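# Kink inference in stochastic regression with long memory, endogenous errors and arbitrary innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tests for a kink (a jump in the first derivative) of a regression function, and confidence intervals for its location, when the predictor is a long-range dependent (LRD) linear process. The errors may also have long memory and may be driven by the same innovations as the predictor. The innovations need not have a density; coin tosses are allowed. We prove that kernel sums of such data split into two parts. The first is an integral against an infinitely smooth random function and carries all the long memory. The second has, jointly over polynomially many locations, the Gaussian approximation it would have for independent data. This holds even when every bivariate law of the predictor is singular. As a consequence, a studentised scan for kinks has a Gumbel null limit for all values of the memory parameters, and a zero-crossing estimator attains the rate $n^{-s/(2s+1)}$ and yields confidence intervals. We also establish the smoothing dichotomy for arbitrary innovations.

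## 1. Introduction

Suppose that the pairs $(X_i,Y_i)$, $1\le i\le n$, satisfy
$$Y_i=\mu(X_i)+\sigma(X_i)\varepsilon_i, \tag{1}$$
where the regression function $\mu$ and the scale function $\sigma$ are unknown. A kink of $\mu$ is a point $\theta$ at which its slope jumps. To decide whether there is a kink, and where it lies, one needs a test of known level and a confidence interval.

We provide both when the predictor is an LRD linear process. The errors form a second linear process, which may have long memory and may be correlated with the predictor. Only moments of the innovations are restricted. For example, $X_i$ and $\varepsilon_i$ may be two moving averages of the same sequence of coin tosses. The results rest on a Gaussian approximation for kernel sums that is not specific to kinks.

### 1.1 Existing Results

One-sided smoothers were used for change points by Müller (1992). The zero-crossing technique of Goldenshluger, Tsybakov and Zeevi (2006) was applied to kinks by Cheng and Raimondo (2008). With a regular design, independent Gaussian errors and smoothness $s$, the minimax rate is $n^{-s/(2s+1)}$. Wishart (2009, 2011) treated a regular design with LRD errors.

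Our starting point is Wishart and Kulik (2010). They study (1) with errors independent of the predictors and with long memory in only one of the two sequences. For LRD predictors with memory parameter $\alpha$, they assume an innovation density with $s$ Lipschitz derivatives and obtain the rate $n^{-s/(2s+1)}\vee n^{-\alpha/2}L(n)$. Their statistic involves the true design distribution, their detection step is justified for $\alpha>4/9$, and no limit law is given for the estimated location. We use their observation that vanishing kernel moments weaken the effect of long memory.

Smoothness of the innovations is the standard hypothesis in this area. Wu and Mielniczuk (2002), building on Ho and Hsing (1996), condition a kernel sum on the past. This splits it into a martingale and an LRD term that is as smooth as the innovation density. The method underlies the regression results of Mielniczuk and Wu (2004) and Kulik and Lorek (2011), and the extreme value theorems of Zhao and Wu (2008) and Liu and Wu (2010). Giraitis, Koul and Surgailis (1996) assume instead that the characteristic function of the innovations decays polynomially. Both hypotheses exclude atoms. For coin tosses, the conditional law of $X_i$ given the innovations up to any earlier time has finite support, so there is no conditional density to work with.

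Endogenous regressors were treated in the nonstationary case by Wang and Phillips (2009). In the stationary case kernel estimators of $\mu$ are generally inconsistent under endogeneity. A kink can still be identified if the confounding is smooth, as is assumed in the regression kink design of Card, Lee, Pei and Weber (2015). In our model this smoothness is a consequence of long memory.

### 1.2 Article Outline

Section 2 gives the assumptions and Section 3 the main results. Section 4 constructs and analyses the test and the estimator. The remaining proofs are in Section 5. The central step there is Lemma 4, a Littlewood–Offord type bound for the pair $(X_0,X_k)$, which takes the place of the conditional density.

## 2. Preliminaries

### 2.1 Smoothness Assumptions and Kernels

Fix an integer $s\ge2$ and a compact interval $\mathcal X$ in which kinks are sought. Let $\mathscr G_s$ be the class of $s$ times continuously differentiable functions on $\mathbb R$.

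**Definition 1.** We write $\mu\in\mathscr F_s(\theta)$ if there are $\mu_-,\mu_+\in\mathscr G_s$ such that $\mu=\mu_-$ on $(-\infty,\theta]$, $\mu=\mu_+$ on $[\theta,\infty)$, and $a_\mu:=\mu_+'(\theta)-\mu_-'(\theta)\ne0$.

Higher derivatives may also jump at $\theta$. We always take $\theta$ in the interior of $\mathcal X$.

Let $W\ge0$ be a $C^\infty$ function supported in $[1/2,1]$ with $\int W=1$. Put $\mathbf u(z)=(1,z,\dots,z^{s-1})^T$ and $M_\pm=\int \mathbf u(z)\mathbf u(z)^TW(\pm z)\,dz$. Define kernels $K_0,\dots,K_{s-1}$ by
$$(K_0(z),\dots,K_{s-1}(z))^T=M_+^{-1}\mathbf u(z)W(z)-M_-^{-1}\mathbf u(z)W(-z).$$

### 2.2 Dependence Assumptions

The following assumption is in force throughout.

**(A)** The vectors $(\eta_i,\zeta_i)$, $i\in\mathbb Z$, are i.i.d. and centred, with $0<\mathbb E\eta_0^2<\infty$ and $\mathbb E\zeta_0^4<\infty$, and
$$X_i=\mu_X+\sum_{j\ge0}c_j\eta_{i-j},\qquad \varepsilon_i=\sum_{j\ge0}b_j\zeta_{i-j}. \tag{2}$$
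For large $j$, $c_j=j^{-\beta}L(j)$, where $\beta=(1+\alpha)/2$, $0<\alpha<1$ and $L>0$ is slowly varying. Also $b_j=O(j^{-(1+\alpha_\varepsilon)/2})$ for some $\alpha_\varepsilon>0$.

The dependence between $\eta_i$ and $\zeta_i$ is arbitrary. We put $b_j=c_j=0$ for $j<0$ and $\mathcal F_i=\sigma((\eta_j,\zeta_j):j\le i)$. Two further conditions are used only where stated.

**(M)** All moments of $\zeta_0$ are finite.

**(R)** $c_{j-1}-c_j\sim\beta c_j/j$.

Condition (R) holds for $c_j=j^{-\beta}$ and for fractionally integrated noise. It only serves to widen a bandwidth range.

**Proposition 1.** *Let $P$ be a polynomial of degree $d$, with $\mathbb E|\zeta_0|^d<\infty$. Then the signed measure $\mathbb E[P(\varepsilon_0);X_0\in dx]$ has a density $p_P$ that extends to an entire function, and each derivative of $p_P$ is bounded on $\mathbb R$. The density $f=p_1$ of $X_0$ is strictly positive. Unless $\varepsilon_0$ is a constant multiple of $X_0-\mu_X$, we have $\operatorname{Var}(\varepsilon_0\mid X_0=x)>0$ for all $x$.*

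In particular $\gamma(x)=\mathbb E(\varepsilon_0\mid X_0=x)$ is analytic. For smooth $\sigma$, the observable function $\mathbb E(Y_0\mid X_0=x)=\mu(x)+\sigma(x)\gamma(x)$ therefore has the same kinks as $\mu$. We put $\upsilon^2(x)=\sigma^2(x)\operatorname{Var}(\varepsilon_0\mid X_0=x)$.

This regularity does not extend to pairs, so arguments based on joint densities are not available.

**Proposition 2.** *For every $\alpha\in(0,1)$ there are coefficients $c_j\sim j^{-\beta}$ such that, with $\eta_i=\pm1$, the law of $(X_0,X_k)$ is singular for every $k\geq 1$.*

The letters $C$ and $c$ denote positive constants that can change between occurrences. With the same convention, $\omega(T)=\exp(-c\sqrt{\log T})$. The Fourier transform is $\hat g(u)=\int g(y)e^{-\mathrm iuy}dy$.

## 3. Main Results

Let $\Upsilon$ be an even Schwartz function whose transform $\chi$ satisfies $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. Put $U=\exp\sqrt{\log n}$ and
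$$p_{P,n}(y)=\frac Un\sum_{i=1}^nP(\varepsilon_i)\Upsilon\big(U(y-X_i)\big).$$
This is a heavily oversmoothed empirical version of $p_P$, used only in the analysis. For a kernel $K$ and a bandwidth $h=h(n)$, define $Z_n$ by
$$\sum_{i=1}^nP(\varepsilon_i)K\Big(\frac{X_i-x}h\Big)=n\int K\Big(\frac{y-x}h\Big)p_{P,n}(y)\,dy+\sqrt{nh}\,Z_n(x;K,P). \tag{3}$$
Let $\kappa_*=1$ if (R) holds, and $\kappa_*=(1+\alpha)/(3-\alpha)$ otherwise. In all cases $\kappa_*>1/3$.

**Theorem 1.** *Assume (A), (M) and, for some $\delta>0$,*
$$n^{-\kappa_*+\delta}\le h\le n^{-\delta}. \tag{4}$$

*(a) For every polynomial $P$ and every $r\ge0$, $\ \sup_y|p_{P,n}^{(r)}(y)-p_P^{(r)}(y)|=O_p(n^{-c})$.*

*(b) Fix $A>0$ and let $N\le n^A$. For $l\le N$ take points $x_l\in\mathbb R$, kernels $K^l$ from a fixed bounded subset of the Schwartz space, and polynomials $P_l$ with bounded degrees and coefficients. Let $Z=(Z_n(x_l;K^l,P_l))_{l\le N}$, and let $G$ be a centred Gaussian vector with covariances*
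$$\Gamma_{ll'}=\frac1h\,\mathbb E\Big[P_l(\varepsilon_0)P_{l'}(\varepsilon_0)K^l\Big(\frac{X_0-x_l}h\Big)K^{l'}\Big(\frac{X_0-x_{l'}}h\Big)\Big]. \tag{5}$$
*Then, with $\Delta=C\omega(n)$, uniformly over these choices and over $y\in\mathbb R^N$,*
$$\mathbb P(G\le y-\Delta)-\Delta\le\mathbb P(Z\le y)\le\mathbb P(G\le y+\Delta)+\Delta, \tag{6}$$
*where the inequalities between vectors are coordinatewise.*

The covariance (5) involves a single observation, so $Z_n$ behaves as it would for independent data. The error $\Delta$ is smaller than every power of $1/\log n$, which is enough for extreme value limits. All the long memory lies in the first term of (3). By (a), a local polynomial fit treats that term as a smooth addition to the regression function, whatever its size relative to $\sqrt{nh}$.

Section 4 constructs a scan statistic $\mathcal T(t)$, an estimator $\hat\theta$ and a standard error $\widehat{\mathrm{se}}$. They depend only on the data and on $s$, $W$, $h$ and $\mathcal X$. Let $\mathcal X_h=\mathcal X\cap h\mathbb Z$, let $N$ be its cardinality, and put
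$$B_N(y)=\sqrt{2\log N}+\frac{y-\frac12\log\log N-\log(2\sqrt\pi)}{\sqrt{2\log N}}.$$

**Theorem 2.** *Assume (A) and (M), that $\sigma\in\mathscr G_s$ has no zero in $\mathcal X$, and that $\varepsilon_0$ is not a constant multiple of $X_0-\mu_X$. Let $n^{-1/3+\delta}\le h\le Cn^{-1/(2s+1)}$ for some $\delta>0$.*

*(a) If $\mu\in\mathscr G_s$ and $nh^{2s+1}\log n\to0$, then for every $y\in\mathbb R$,*
$$\mathbb P\Big(\max_{t\in\mathcal X_h}|\mathcal T(t)|\le B_N(y)\Big)\to e^{-2e^{-y}}.$$

*(b) This probability tends to $0$ if $\mu\in\mathscr F_s(\theta)$. It also tends to $0$ if $\mu(x)=\mu_0(x)+a_n(x-\theta)_+$, where $\mu_0\in\mathscr G_s$, $a_n=O(1)$ and $a_n^2nh^3/\log n\to\infty$.*

*(c) Let $\mu\in\mathscr F_s(\theta)$. If $h\asymp n^{-1/(2s+1)}$, then $\hat\theta-\theta=O_p(n^{-s/(2s+1)})$. If $nh^{2s+1}\to0$, then*
$$\sqrt{nh}\,(\hat\theta-\theta)\xrightarrow{\mathscr D}\mathcal N\Big(0,\frac{\upsilon^2(\theta)\|K_0\|_2^2}{a_\mu^2f(\theta)}\Big),\qquad\frac{\hat\theta-\theta}{\widehat{\mathrm{se}}}\xrightarrow{\mathscr D}\mathcal N(0,1).$$

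Neither the bandwidth conditions nor the limits involve $\alpha$ or $\alpha_\varepsilon$, except through the law of one observation.

At a single point we can drop (M), the smoothness of the kernel and the restriction (4). Put $\bar c_j=|b_j|+|c_j|$ and $D_n^2=\sum_{l\in\mathbb Z}(\sum_{i=1}^n\bar c_{i-l})^2$. Then $n^{1-\alpha/2-o(1)}\le D_n\le Cn^{1-c}$, and $D_n\asymp n^{1-\alpha/2}L(n)$ if $b_j=O(c_j)$.

**Theorem 3.** *Assume only (A), $h\to0$ and $nh\to\infty$. Let $K$ have bounded variation and compact support, and let $q\ge0$ be such that $\int y^jK(y)\,dy=0$ for $0\le j<q$. Fix $x$ and $P(\varepsilon)=A_0+A_1\varepsilon$. Let $S_n$ be the left side of (3) and $Z_n=Z_n(x;K,P)$. Then*
$$S_n-\mathbb ES_n=\sqrt{nh}\,\{Z_n+o(1)\}+h^{q+1}\{\Lambda_n+o_p(D_n)\},$$
*where*
$$\Lambda_n=\frac{\int y^qK(y)\,dy}{q!}\Big\{A_1f^{(q)}(x)\sum_{i=1}^n\varepsilon_i-p_P^{(q+1)}(x)\sum_{i=1}^n(X_i-\mu_X)\Big\}.$$
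*Moreover $Z_n=O_p(1)$. If $h\le n^{-\delta}$ for some $\delta>0$, then $Z_n\xrightarrow{\mathscr D}\mathcal N(0,p_{P^2}(x)\|K\|_2^2)$.*

If $h^{q+1}D_n=o(\sqrt{nh})$, then $h\le n^{-\delta}$ holds automatically and the central limit theorem for independent data applies. If $\sqrt{nh}=o(h^{q+1}D_n)$, then $S_n-\mathbb ES_n=h^{q+1}\{\Lambda_n+o_p(D_n)\}$. For $P=1$ this is the dichotomy of Wu and Mielniczuk (2002), now for every non-degenerate innovation law with finite variance.

*Remark 1.* We do not know whether $\kappa_*=1$ is admissible in Theorem 1 without (R). This does not affect Theorem 2, which only uses $h\ge n^{-1/3}$. The smoothness $s$ is taken as known, and no minimax lower bound is claimed for model (2).

## 4. Kink estimation method

In this section the assumptions of Theorem 2 are in force, and we deduce that theorem from Theorem 1.

### 4.1 One-sided fits

For $t\in\mathcal X$ put $z_i=(X_i-t)/h$. For each sign, let $\hat\pi_\pm$ minimise
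$$\sum_{i=1}^nW(\pm z_i)\{Y_i-\pi(z_i)\}^2$$
over polynomials $\pi$ of degree less than $s$, and let $\mathrm{RSS}_\pm(t)$ be the minimum. Write $\hat\pi_+(z)-\hat\pi_-(z)=\sum_{l<s}\hat d_l(t)z^l$ and define
$$\hat f(t)=\frac1{2nh}\sum_{i=1}^n\{W(z_i)+W(-z_i)\},\qquad\hat\upsilon^2(t)=\frac{\mathrm{RSS}_+(t)+\mathrm{RSS}_-(t)}{2nh\hat f(t)}.$$
The fits ignore observations within $h/2$ of $t$. Hence, if $|t-\theta|\le h/2$, each fit sees only one smooth branch of $\mu$.

### 4.2 Probabilistic Behaviour of the fits

Let $K$ be smooth with compact support. Then $\partial_tZ_n(t;K,P)=-h^{-1}Z_n(t;K',P)$, which is trivially $O_p(n^2)$ uniformly in $t$. Applying Theorem 1(b) to $\pm K$ on a grid of mesh $n^{-3}$ gives
$$\sup_{t\in\mathcal X}|Z_n(t;K,P)|=O_p(\sqrt{\log n}). \tag{7}$$
Together with (3) and Theorem 1(a), this yields, uniformly in $t\in\mathcal X$,
$$\frac1{nh}\sum_{i=1}^nP(\varepsilon_i)K(z_i)=p_P(t)\int K+O_p(n^{-c}). \tag{8}$$

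Call $t$ *regular* if there is no kink or if $|t-\theta|\notin(h/2,h)$. Put $d_l(t)=h^l(\mu_+-\mu_-)^{(l)}(t)/l!$ if there is a kink with $|t-\theta|\le h/2$, and $d_l(t)=0$ otherwise. Let
$$\mathcal Z_l(t)=\frac{\sigma(t)}{f(t)}Z_n\big(t;K_l,\varepsilon-\gamma(t)\big).$$

**Lemma 1.** *Uniformly over regular $t\in\mathcal X$,*
$$\hat d_l(t)=d_l(t)+(nh)^{-1/2}\{\mathcal Z_l(t)+O_p(n^{-c})\}+O_p(h^s), \tag{9}$$
*and $|\hat f(t)-f(t)|+|\hat\upsilon^2(t)-\upsilon^2(t)|=O_p(n^{-c})$. The bounds depend on $\mu$ only through the $C^s$ norms of its branches near $\mathcal X$.*

By (5), the Gaussian counterpart of $\mathcal Z_l(t)$ has variance $\upsilon^2(t)\|K_l\|_2^2/f(t)+O(h)$. By Proposition 1, $f$ and $\upsilon$ are bounded away from zero on $\mathcal X$.

### 4.3 Kink Detection step

Define
$$\mathcal T(t)=\frac{\{nh\hat f(t)\}^{1/2}\,\hat d_1(t)}{\hat\upsilon(t)\|K_1\|_2}.$$
Under the conditions of Theorem 2(a), (7) and Lemma 1 give, uniformly in $t$,
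$$\mathcal T(t)=\frac{f(t)^{1/2}\mathcal Z_1(t)}{\upsilon(t)\|K_1\|_2}+o_p\big((\log n)^{-1/2}\big).$$
The windows $t\pm(h/2,h)$, $t\in h\mathbb Z$, are pairwise disjoint. The Gaussian counterparts of the leading terms are therefore independent, with variances $1+O(h)$. Part (a) follows from (6), applied to $\pm K_1$, and the Gumbel limit for independent normal variables.

For part (b), let $t$ be the grid point nearest to $\theta$. It is regular, so $|\mathcal T(t)|\ge c\sqrt{nh}\,|d_1(t)|-O_p(\sqrt{\log n})$ with probability tending to one. In the two cases of (b) we have $d_1(t)\sim a_\mu h$ and $d_1(t)=a_nh$ respectively. This proves (b).

### 4.4 Localisation Step

Let $h_0=h/\log n$. Let $\tilde\theta$ maximise $|\hat d_1(t)|$ over $\mathcal X_{h_0}$, the fits being computed with bandwidth $h_0$. If $\mu\in\mathscr F_s(\theta)$, then (7) and (9) give $\hat d_1(t)=o_p(h_0)$ uniformly over $|t-\theta|\ge h_0$. At the grid point nearest to $\theta$ they give $\hat d_1(t)=a_\mu h_0+o_p(h_0)$. Hence $|\tilde\theta-\theta|\le h_0$ with probability tending to one.

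### 4.5 Zero Crossing Technique

Return to the bandwidth $h$ and put $\hat D(z)=\sum_l\hat d_l(\tilde\theta)z^l$. Let $\hat z$ be the smallest minimiser of $|\hat D|$ on $[-1,1]$, and define
$$\hat\theta=\tilde\theta+h\hat z,\qquad\widehat{\mathrm{se}}=\frac{h\,\hat\upsilon(\tilde\theta)\|K_0\|_2}{|\hat d_1(\tilde\theta)|\{nh\hat f(\tilde\theta)\}^{1/2}}.$$

Let $z_0=(\theta-\tilde\theta)/h=O_p(1/\log n)$. Since $\mu_+(\theta)=\mu_-(\theta)$, Taylor's formula gives $\sum_ld_l(\tilde\theta)z_0^l=O_p(h^s)$. By (7), $z_0^l\mathcal Z_l(\tilde\theta)=o_p(1)$ for $l\ge1$. Also by (7), $\sup|\mathcal Z_0'|=O_p(h^{-1}\sqrt{\log n})$, so $\mathcal Z_0(\tilde\theta)=\mathcal Z_0(\theta)+o_p(1)$. Thus (9) yields
$$\hat D(z_0)=(nh)^{-1/2}\{\mathcal Z_0(\theta)+o_p(1)\}+O_p(h^s),\qquad\sup_{|z|\le1}|\hat D'(z)-a_\mu h|=o_p(h).$$
In particular $\hat D(z_0)=o_p(h)$. With probability tending to one, $\hat D$ therefore has a unique zero in $[-1,1]$, and
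$$\hat\theta-\theta=h(\hat z-z_0)=-\frac{\hat D(z_0)}{a_\mu+o_p(1)}.$$
By Theorem 1(b), $\mathcal Z_0(\theta)$ is asymptotically normal with variance $\upsilon^2(\theta)\|K_0\|_2^2/f(\theta)$. Lemma 1 gives the consistency of the standard error. This completes the proof of Theorem 2.

## 5. Mathematical Appendix

We write $\|\cdot\|_q$ for $L^q$ norms. The uniform convergence theorem, Potter's bounds and Karamata's theorem for regularly varying sequences are used freely (Bingham, Goldie and Teugels, 1987).

### 5.1 Frequencies at which the joint characteristic function is large

Let $\phi(w)=\mathbb Ee^{\mathrm iw\eta_0}$, $\tilde\eta=\eta_0-\eta_1$ and
$$\psi(w)=1-|\phi(w)|^2=\mathbb E(1-\cos w\tilde\eta)=\tfrac12\mathbb E|1-e^{\mathrm iw\tilde\eta}|^2.$$
Then $\sqrt\psi$ is even and subadditive, and $\psi(w)\le Cw^2$. There is $w_0>0$ such that $\psi(w)\ge cw^2$ for $|w|\le w_0$.

In this subsection $(a_j)$ is any real sequence that vanishes for $j<0$ and is eventually positive and regularly varying of index $-\lambda<-1/2$. Fix $\kappa\in(1,2\lambda)$. For $z=(u,v)$ put $|z|=|u|\vee|v|$. For $k\ge1$ and $m\le\infty$ define, summing over all integers $j<m$,
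$$\rho_m(u)^2=\sum_{j<m}\psi(ua_j),\qquad\rho_{k,m}(z)^2=\sum_{j<m}\psi(ua_j+va_{j+k}).$$
Both functions are even, subadditive and Lipschitz. Let $J(T)$ be the least $J\ge1$ with $2T\sup_{j\ge J}|a_j|\le w_0$. As $T\to\infty$, we have $Ta_{J(T)}\asymp1$ and $J(T)=T^{1/\lambda+o(1)}$.

**Lemma 2.** *For all large $J$, all $1\le k\le2J$ and all real $u,v$,*
$$\sum_{J\le j<2J}|ua_j+va_{j+k}|\ge c\,a_J\big(J|u+v|+k|v|\big). \tag{10}$$

*Proof.* Suppose not. After normalising $(u,v)$, there is a sequence along which $J\to\infty$, $k/J\to\tau\in[0,2]$, $u+v\to A$ and $vk/J\to B$ with $|A|+|B|=1$, while the left side of (10) is $o(Ja_J)$. For $\varphi\in C_c^\infty(1,2)$,
$$\frac1{Ja_J}\sum_j\varphi\Big(\frac jJ\Big)(ua_j+va_{j+k})=\frac1J\sum_j\frac{a_j}{a_J}\Big[(u+v)\varphi\Big(\frac jJ\Big)+v\Big\{\varphi\Big(\frac{j-k}J\Big)-\varphi\Big(\frac jJ\Big)\Big\}\Big].$$
The left side tends to zero. The right side tends to
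$$\int\varphi(x)\Big\{Ax^{-\lambda}+B\,\frac{(x+\tau)^{-\lambda}-x^{-\lambda}}\tau\Big\}dx,$$
where the quotient is read as a derivative if $\tau=0$. The two functions in the braces are linearly independent on $(1,2)$, so $A=B=0$. This is a contradiction. ∎

**Lemma 3.** *If $m\ge2J(|u|)$, then*
$$\rho_m(u)^2\ge cJ(|u|)-C. \tag{11}$$
*If $m\ge2J(|z|)$, and either $|u|\ge2|v|$ or $|z|\le2k^\kappa$, then*
$$\rho_{k,m}(z)^2\ge c|z|^c-C. \tag{12}$$

*Proof.* Only large arguments matter. For (11), each term with $J(|u|)\le j<2J(|u|)$ is at least $c$.

For (12), put $T=|z|$ and $J=J(T)$. For $j\ge J$ we have $\psi(ua_j+va_{j+k})\ge c(ua_j+va_{j+k})^2$. If $k\le2J$, then (10) and the Cauchy–Schwarz inequality give
$$\rho_{k,m}(z)^2\ge\frac{c\,(J|u+v|+k|v|)^2}{JT^2}.$$
This is at least $cJ$ when $|u|\ge2|v|$. It is always at least $ck^2/J$, and $k^2/J\ge T^{2/\kappa-1/\lambda-o(1)}$ when $T\le2k^\kappa$.

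Now let $k>2J$. If $|v|=T$, the terms with $j<0$ add up to $\rho_k(v)^2\ge cJ$. If $|u|=T$, then $a_{j+k}\le\frac34a_j$ for $J\le j<2J$, because $2^{-\lambda}<3/4$. These terms again contribute $cJ$. ∎

Proposition 2 shows that (12) cannot hold for all $z$. The next lemma bounds the size of the exceptional set. Its Step 3 adapts the sumset argument of Halász (1977), and Step 4 begins with a stability argument in the manner of Hyers (1941).

**Lemma 4.** *Fix $p>0$. For $T\ge2$, $m\ge2J(2T)$ and $k\ge1$,*
$$I(T,p):=\int_{|z|\le T}e^{-p\rho_{k,m}(z)^2}dz\le C\big\{1+T\min(k^{-\kappa},\omega(T))\big\}.$$

*Proof.* Write $\rho=\rho_{k,m}$. We may assume that $T$ is large.

*Step 1: covering.* For $1\le S\le T$, cut the square into at most $CT/S$ strips, in each of which $v$ ranges over an interval of length at most $S$. If $z_0$ minimises $\rho$ on a strip, then $\rho(z-z_0)\le2\rho(z)$ on that strip. The point $z-z_0$ lies in $\{|u|\le2T,\ |v|\le S\}$. By (12), the part of this rectangle with $|u|\ge2S$ contributes a bounded integral. Hence
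$$I(T,p)\le C\,(T/S)\{1+I(2S,p/4)\}. \tag{13}$$
Take $S=T\wedge k^\kappa$. Then $I(2S,p/4)\le C$ by (12), which gives $I(T,p)\le C(1+Tk^{-\kappa})$.

*Step 2: reduction to one variable.* It remains to prove $I(T,p)\le CT\omega(T)$. Take $S$ in (13) to be a power of $T$ so small that $S^2\sum_{j\ge m}a_j^2\le C$. Then $\rho_{k,\infty}^2\le\rho_{k,m}^2+C$ on $|z|\le2S$. It therefore suffices to treat $m=\infty$. Put
$$\ell=\sqrt{\log T},\qquad R=e^\ell,\qquad t=\sqrt T.$$
By Step 1 we may also assume $k\le R$.

Let $N(v)=\min_u\rho(u,v)$, and let $u(v)$ be a minimiser, which exists by (11). The function $N$ is even, subadditive and continuous. Since $\rho_\infty(u-u(v))\le2\rho(u,v)$, we have $\rho(u,v)^2\ge\frac12N(v)^2+\frac18\rho_\infty(u-u(v))^2$. By (11),
$$I(T,p)\le C\int_0^Te^{-pN(v)^2/2}dv.$$

*Step 3: the case where $N(v_0)>R$ for some $v_0\in[0,t]$.* Let $V=\{v\in[0,T]:N(v)\le\ell\}$. The complement of $V$ contributes at most $T^{1-p/2}$ to the last integral. We are done if $|V|\le t$, so suppose $|V|>t$ and put $\tau=\max V>t$.

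Compact nonempty subsets of a circle satisfy $|A+B|\ge\min(1,|A|+|B|)$ in normalised measure (Kneser, 1956). So for $q=\lceil T/|V|\rceil$, the $q$-fold sum of $V$ covers $\mathbb R/\tau\mathbb Z$. Thus $v_0=v_1+\dots+v_q-j\tau$ with $v_1,\dots,v_q\in V$ and $0\le j\le q$. Subadditivity gives $R\le2q\ell$. Hence $|V|\le4T\ell/R$, as required.

*Step 4: the case where $N\le R$ on $[0,t]$.* We first show that $u(v)$ is nearly linear. If $v,v',v+v'\in[0,t]$, then $\rho_\infty(u(v)+u(v')-u(v+v'))\le3R$. By (11), the argument of $\rho_\infty$ is at most $R^C$ in modulus.

Put $\xi=u(t)/t$ and $r(v)=u(v)-\xi v$. The supremum $r^*$ of $|r|$ on $[0,t]$ is finite, since $\rho_\infty(u(v))\le R+Ct$. For $v\le t/2$ we have $|2r(v)-r(2v)|\le R^C$. For $v>t/2$ we have $|r(v)+r(t-v)|\le R^C$. Hence $r^*\le r^*/2+2R^C$, that is, $r^*\le4R^C$.

Put $d_j=\xi a_j+a_{j+k}$. For every index set $\mathcal A$ and $|v|\le t$, subadditivity now gives
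$$\Big(\sum_{j\in\mathcal A}\psi(vd_j)\Big)^{1/2}\le N(v)+R^C\Big(\sum_{j\in\mathcal A}a_j^2\Big)^{1/2}. \tag{14}$$
In particular $\sum_j\psi(vd_j)\le R^C$. The average of $\psi(vd)$ over $v\in[0,t]$ is at least $c$ whenever $|d|\ge1/t$. So at most $R^C$ indices satisfy $|d_j|\ge1/t$.

Choose $c_1>0$ so small that $J/t=o(a_J)$ uniformly for $T^{c_1}\le J\le T^{2c_1}$. For such $J$, (10) gives $\sum_{J\le j<2J}|d_j|\ge c(1+|\xi|)a_J$. The terms smaller than $1/t$ contribute $o(a_J)$. Hence some $j\in[J,2J)$ satisfies $|d_j|\ge1/t$ and
$$R^{-C}(1+|\xi|)a_J\le|d_j|\le C(1+|\xi|)a_J.$$
Let $J$ run through a geometric progression whose ratio is a sufficiently large fixed power of $R$. This produces $q\ge c\ell$ indices $j_1,\dots,j_q\ge T^{c_1}$ with $|d_{j_l}|\ge3|d_{j_{l+1}}|$ and $|d_{j_q}|\ge1/t$. For this set of indices the last term in (14) is at most $1$. Thus
$$\sum_{l\le q}\psi(vd_{j_l})\le2N(v)^2+2,\qquad|v|\le t.$$

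Choose $y_0>0$ with $\mathbb P(|\tilde\eta|\ge y_0)>0$. Jensen's inequality and the convexity of the exponential on $[0,2]$ give a constant $c_2\in(0,1/2)$ such that, for $|v|\le t$,
$$e^{-pN(v)^2/8}\le C\,\mathbb E\Big[\prod_{l\le q}\{1-c_2+c_2\cos(vd_{j_l}\tilde\eta)\}\ \Big|\ |\tilde\eta|\ge y_0\Big].$$
This Riesz product is nonnegative. Its constant term is $(1-c_2)^q$, and all its other frequencies have modulus at least $y_0/(2t)$. Integrate it against $\varphi(v/t)$, where $\varphi\ge\mathbf 1_{[-1,1]}$ is integrable and $\hat\varphi$ is supported in $(-y_0/2,y_0/2)$. Only the constant term survives, so
$$\int_{-t}^te^{-pN(v)^2/8}dv\le Ct(1-c_2)^q\le Cte^{-c\ell}.$$
Finally, cover $[0,T]$ by intervals of length $t$ and argue as in Step 1 with $N$ in place of $\rho$. This gives $\int_0^Te^{-pN(v)^2/2}dv\le CTe^{-c\ell}$. ∎

**Lemma 5.** *Let $h\le1/2$, $H(u)=h/(1+h|u|)$, $2\le T_*\le\infty$ and $m\ge2J(2T_*)$, where $J(\infty)=\infty$. Put $F_k(z)=H(u)H(v)e^{-p\rho_{k,m}(z)^2}$. Then*
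$$\sup_{k\ge1}\int_{|z|\le T_*}F_k(z)\,dz+\sum_{k=1}^n\int_{U\le|z|\le T_*}F_k(z)\,dz\le Ch\,\omega(1/h).$$

*Proof.* Use dyadic shells $T/2\le|z|\le T$, on which $H(u)H(v)\le2h^2/(1+hT)$. By Lemma 4, the integral of $e^{-p\rho_{k,m}^2}$ over a shell is at most $CT\omega(T)$.

When $T\ge U$, a bound of the same form holds for the sum over $k\le n$. Indeed, by Lemma 4 the lags $k\le T^{1/\kappa}$ contribute at most $CT^{1/\kappa}+CT\omega(T)^{1-1/\kappa}$. By (12) the other lags contribute at most $CnT^2e^{-cT^c}\le C$.

The region $|z|\le2$ contributes $O(h^2)$. Summing over dyadic $T$ gives
$$\sum_T\frac{h^2T\omega(T)}{1+hT}\le Ch^{3/2}+h\sum_{T>h^{-1/2}}\omega(T)\le Ch\,\omega(1/h).\qquad∎$$

### 5.2 Including the errors

**Lemma 6.** *Let $\mathbb E|\zeta_0|^d<\infty$ and $\sum w_j^2<\infty$. Let $\xi_1,\dots,\xi_d$ be linear forms in the $\zeta_j$ whose coefficient sequences have $\ell^2$ norm at most one. With $\Sigma=\sum_j\psi(w_j)$,*
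$$\Big|\mathbb E\Big[\xi_1\cdots\xi_d\exp\Big(\mathrm i\sum_jw_j\eta_j\Big)\Big]\Big|\le Ce^{-\Sigma/4}.$$

*Proof.* By approximation we may assume that the sums are finite. Expand the product and group the terms according to which of the $d$ indices coincide. In each term, the indices that do not occur contribute at most $e^{d/2-\Sigma/2}$, since $|\phi|\le e^{-\psi/2}$ and $\psi\le1$. An index $j$ that occurs exactly once contributes its coefficient times a factor of modulus
$$\big|\mathbb E\,\zeta_0\{e^{\mathrm iw_j\eta_0}-\phi(w_j)\}\big|\le\|\zeta_0\|_2\,\psi(w_j)^{1/2}.$$
By the Cauchy–Schwarz inequality, the sum over such an index is at most $C\sqrt\Sigma$. The sum over a repeated index is at most $C$. The total is at most $C(1+\Sigma)^{d/2}e^{-\Sigma/2}$. ∎

We use Section 5.1 with one of two choices. The first is $a_j=c_j$ and $\lambda=\beta$. The second, available under (R), is $a_j=c_{j-1}-c_j$ and $\lambda=\beta+1$. Note that $\psi(w-w')\le2\psi(w)+2\psi(w')$. For either choice, Lemma 6 applied to the innovations after time $i-m$ gives
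$$\big|\mathbb E[P(\varepsilon_i)e^{\mathrm iuX_i}\mid\mathcal F_{i-m}]\big|\le\Omega\,e^{-\rho_m(u)^2/16}, \tag{15}$$
$$\big|\mathbb E[P(\varepsilon_i)Q(\varepsilon_{i+k})e^{\mathrm i(uX_i+vX_{i+k})}\mid\mathcal F_{i-m}]\big|\le\Omega\,e^{-\rho_{k,m}(u,v)^2/16}. \tag{16}$$
Here $\Omega$ is a constant times a power of $1+|\mathbb E(\varepsilon_i\mid\mathcal F_{i-m})|+|\mathbb E(\varepsilon_{i+k}\mid\mathcal F_{i-m})|$. It does not depend on $u$ or $v$, and it is constant when $m=\infty$. Under (M), we use $\Omega$ for any such variable, or average of such variables. All their moments are bounded uniformly.

Esseen's (1968) inequality states that $\mathbb P(S\in I)\le Ct^{-1}\int_{-t}^t|\mathbb Ee^{\mathrm iuS}|\,du$ for intervals $I$ of length at most $1/t$. Put $a_k^*=\sup_{j\ge k}|a_j|$ and take $t=|I|^{-1}\wedge(c/a_k^*)$, so that $2J(t)\le k$ for large $k$. Then (11) and (15) give
$$\mathbb P(X_{i+k}\in I\mid\mathcal F_i)\le C(|I|+a_k^*). \tag{17}$$

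Low frequencies are handled by the projections $\mathcal P_l=\mathbb E(\cdot\mid\mathcal F_l)-\mathbb E(\cdot\mid\mathcal F_{l-1})$, as in Wu (2005). Suppose that $\mathbb E|\zeta_0|^{2\deg P}<\infty$, and put
$$\Phi_P(u)=\mathbb E[P(\varepsilon_0)e^{\mathrm iuX_0}],\qquad E_i(u)=P(\varepsilon_i)e^{\mathrm iuX_i}-\Phi_P(u).$$
Replacing $(\eta_0,\zeta_0)$ by zero changes $E_j(u)$ by at most $C(1+|u|)\bar c_j$ in $L^2$. The same bound therefore holds for $\|\mathcal P_0E_j(u)\|_2$. By orthogonality of the projections, for every $\mathcal I\subset\{1,\dots,n\}$,
$$\Big\|\sum_{i\in\mathcal I}E_i(u)\Big\|_2\le C(1+|u|)D_n,\qquad\|\mathbb E(E_i(u)\mid\mathcal F_{i-m})\|_2\le C(1+|u|)m^{-c}. \tag{18}$$

*Proof of Proposition 1.* Take $a_j=c_j$. Since $1/\beta>1$, (11) and (15) give $|\Phi_P(u)|\le C\exp(-c|u|^{1+c})$. Fourier inversion proves the first assertion.

Split the sums in (2) according to $j$ modulo 3. This writes $(X_0,\varepsilon_0)$ as a sum of three independent pairs, each of the form (A). Their first components have entire densities $f_1,f_2,f_3$, which are positive almost everywhere. So $f=f_1*f_2*f_3$ is positive everywhere. The same conclusion then applies to each $f_r$.

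Let $\gamma_r$ and $v_r$ be the conditional means and variances for the three pairs. With $x_3=x-x_1-x_2$,
$$f(x)\operatorname{Var}(\varepsilon_0\mid X_0=x)=\iint\Big[\sum_rv_r(x_r)+\Big\{\sum_r\gamma_r(x_r)-\gamma(x)\Big\}^2\Big]\prod_rf_r(x_r)\,dx_1dx_2.$$
This holds for every $x$, since both sides are continuous. If it vanishes at some $x$, then every $v_r$ is identically zero and $\sum_r\gamma_r(x_r)$ is constant in $(x_1,x_2)$. Differentiating shows that the $\gamma_r$ are affine with a common slope. Hence $\varepsilon_0$ is a multiple of $X_0-\mu_X$. ∎

### 5.3 Proof of Theorem 1

For (a), Fourier inversion and (18) bound the expectation of the supremum by
$$CU^{r+2}D_n/n+\int_{|u|\ge U}|u|^r|\Phi_P(u)|\,du=O(n^{-c}).$$

For (b), use the second choice of $(a_j)$ if (R) holds and the first otherwise. Put $\epsilon=\delta/20$, $T_*=n^\epsilon/h$ and $m=2J(2T_*)$. For large $n$ we have $n^c\le m\le n^{2\epsilon}h^{-1/\lambda}$. When $\lambda=\beta$ we have $2/\lambda-1=1/\kappa_*$, and when $\lambda>1$ we have $h^{1-1/\lambda}\le1$. In both cases (4) gives
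$$1+mh\le2n^{-8\epsilon}\sqrt{nh},\qquad m/n\le n^{-10\epsilon}. \tag{19}$$

Let $g=K((\cdot-x)/h)$. Write $g=g^{\rm lo}+g^{\rm hi}$, where $g^{\rm lo}$ has transform $\hat g(u)\chi(u/U)$. Then
$$\sqrt{nh}\,Z_n=\sum_{i=1}^nP(\varepsilon_i)g^{\rm hi}(X_i),\qquad\|g^{\rm lo}\|_\infty\le ChU,\qquad\|g^{\rm lo}\|_2^2\le Ch^2U. \tag{20}$$
Let $g^\circ$ be $g^{\rm hi}$ with the frequencies $|u|>T_*$ removed. Since $K$ is a Schwartz function, $\|g^\circ-g^{\rm hi}\|_\infty=O(n^{-B})$ for every $B$. So we may work with $V_i=P(\varepsilon_i)g^\circ(X_i)$. We have $|\widehat{g^\circ}|\le CH\,\mathbf 1\{U\le|u|\le T_*\}$. Let $V_i^l$ be the variable belonging to coordinate $l$, and put $S^l(\mathcal I)=\sum_{i\in\mathcal I}V_i^l$.

*Step 1: conditional moments.* Let $\mathcal I\subset\{1,\dots,n\}$ be an interval with $\min\mathcal I\ge i_0+m$, and write $\mathbb E_0=\mathbb E(\cdot\mid\mathcal F_{i_0})$. We claim that, for every $B$,
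$$\max_l|\mathbb E_0S^l(\mathcal I)|\le\Omega n^{-B},\qquad\max_l\mathbb E_0S^l(\mathcal I)^2\le\Omega|\mathcal I|h, \tag{21}$$
$$\mathbb E\max_{l,l'}\big|\mathbb E_0[S^l(\mathcal I)S^{l'}(\mathcal I)]-|\mathcal I|h\Gamma_{ll'}\big|\le C|\mathcal I|h\,\omega(n). \tag{22}$$

The bound on the mean follows from Fourier inversion, (11) and (15), because only frequencies $U\le|u|\le T_*$ occur. For the off-diagonal terms, (16) and Lemma 5 give, for $i\in\mathcal I$,
$$\sum_{k=1}^n\max_{l,l'}|\mathbb E_0V_i^lV_{i+k}^{l'}|\le\Omega h\,\omega(n).$$

For the diagonal terms, the transform of $g_l^\circ g_{l'}^\circ$ is bounded by $Ch$ and supported in $[-2T_*,2T_*]$. So $|\mathbb E_0V_i^lV_i^{l'}|\le\Omega h$ by (11) and (15). Expanding $P_lP_{l'}$ in monomials and also using (18), we get
$$\mathbb E\max_{l,l'}|\mathbb E_0V_i^lV_i^{l'}-\mathbb EV_i^lV_i^{l'}|\le Ch\int\min\big\{(1+|u|)m^{-c},e^{-c|u|^c}\big\}du\le Chn^{-c}.$$
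Finally, $|\mathbb EV_i^lV_i^{l'}-h\Gamma_{ll'}|\le Ch\sqrt{hU}$ by (20) and Proposition 1. This proves (21) and (22).

*Step 2: short blocks.* Let $\mathcal I$ be an interval with at most $m$ points. Let $M$ count the $i\in\mathcal I$ for which $X_i$ falls in a given interval of length $h$. By Karamata's theorem and $a_m^*\le Ch$, we have $\sum_{k\le m}(h+a_k^*)\le C(1+mh)$. Ordering the indices in $M^q$ and applying (17) successively gives
$$\mathbb EM^q\le q!\,\{C(1+mh)\}^q.$$
Now $|g^\circ(y)|\le C\,\mathbf 1\{|y-x|\le n^\epsilon h\}+ChU$. By (M), $\max_{i\le n}|P(\varepsilon_i)|$ is $O(n^\epsilon)$ in every $L^q$. Hence, by (19),
$$\|S^l(\mathcal I)\|_q\le C_qn^{2\epsilon}(1+mh)\le C_qn^{-6\epsilon}\sqrt{nh}. \tag{23}$$

*Step 3: long blocks.* Divide $\{1,\dots,n\}$ into $\nu=\lfloor n^\epsilon\rfloor$ consecutive intervals whose lengths differ by at most one. Delete the first $m$ points of each, and call what remains $\mathcal I_1,\dots,\mathcal I_\nu$. Put $B_k=(nh)^{-1/2}(S^l(\mathcal I_k))_{l\le N}$, and let $|\cdot|_\infty$ be the maximum norm. By (23) with $q$ large,
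$$\mathbb E\Big|Z-\sum_kB_k\Big|_\infty\le C_qN^{1/q}\nu n^{-6\epsilon}\le Cn^{-\epsilon}. \tag{24}$$

Cut $\mathcal I_k$ into consecutive blocks of length $m$, the last possibly shorter, and treat the odd and even blocks separately. By (21), the block sums in each family are martingale differences up to errors $\Omega n^{-B}$. For martingale differences $\xi_j$ with respect to $(\mathcal G_j)$ and $q\ge2$, Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.11) gives
$$\Big\|\sum_j\xi_j\Big\|_q\le C_q\Big\|\sum_j\mathbb E(\xi_j^2\mid\mathcal G_{j-1})\Big\|_{q/2}^{1/2}+C_q\Big(\sum_j\|\xi_j\|_q^q\Big)^{1/q}.$$
By (21) and (23), each coordinate of $B_k$ therefore has $L^q$ norm at most $C_q(\nu^{-1/2}+n^{1/q-6\epsilon})$. Taking $q$ large gives
$$\sum_k\mathbb E|B_k|_\infty^3\le C_qN^{3/q}\nu^{-1/2}\le Cn^{-c}. \tag{25}$$

*Step 4: Gaussian replacement.* We use Lindeberg's method with the smooth maximum of Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). For $0<\tau\le1$ put $b=\log(2N)/\tau$ and
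$$F(z)=\varphi\Big(\frac1{\tau b}\log\sum_le^{b(z_l-y_l)}\Big),$$
where $\varphi$ is smooth, takes values in $[0,1]$, equals $1$ on $(-\infty,1]$ and vanishes on $[2,\infty)$. Then $\mathbf 1\{z\le y\}\le F(z)\le\mathbf 1\{z\le y+2\tau\}$. Direct differentiation shows that the absolute values of all partial derivatives of $F$ of orders one to three add up to at most $C\tau^{-3}\log^2n$.

Let $G_1,\dots,G_\nu$ be independent $\mathcal N(0,\Gamma/\nu)$ vectors, independent of the data. Put $R_k=\sum_{j<k}B_j+\sum_{j>k}G_j$. Then
$$\mathbb EF\Big(\sum_kB_k\Big)-\mathbb EF(G)=\sum_k\mathbb E\{F(R_k+B_k)-F(R_k+G_k)\}.$$
Expand each summand to second order at $R_k$. Condition on $(G_j)_{j>k}$ and on the innovations before the deleted points that precede $\mathcal I_k$. The first-order terms are controlled by (21). The second-order terms are controlled by (22) and the bound $\sum_k\big||\mathcal I_k|/n-1/\nu\big|\le Cn^{-c}$, which follows from (19). The remainders are controlled by (25) and its Gaussian analogue.

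The whole sum is thus at most $C\tau^{-3}\omega(n)\log^2n$ in modulus. Take $\tau=\omega(n)^{1/5}$, use (24) with Markov's inequality, and shift $y$. This gives both inequalities in (6). ∎

### 5.4 Proof of Theorem 3

Take $a_j=c_j$, and let $g$, $g^{\rm lo}$ and $g^{\rm hi}$ be as in (20). We have $|\hat g|\le CH$, since $K$ has bounded variation, and $|\hat g(u)|\le Ch|hu|^q$.

*Step 1: covariances.* Let $g_1,g_2$ have transforms bounded by $CH$, and let $Q_1,Q_2$ be polynomials of degree at most two. Put $r_k=\mathbb E[Q_1(\varepsilon_0)g_1(X_0)Q_2(\varepsilon_k)g_2(X_k)]$. Then
$$|r_0|\le Ch,\qquad\sup_{k\ge1}|r_k|=o(h),\qquad\sum_{k=1}^n|r_k|=o(h)\ \text{ if }\hat g_1=\hat g_2=0\text{ on }[-U,U]. \tag{26}$$
The first bound holds because the $p_{Q_j^2}$ are bounded. The other two follow from (16) and Lemma 5 with $m=T_*=\infty$. To justify the Fourier inversion, mollify $g_1$ and $g_2$ and pass to the limit in $L^2$.

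With $V_i=P(\varepsilon_i)g^{\rm hi}(X_i)$, (26) gives $\mathbb E(\sum_{i\in\mathcal I}V_i)^2\le C|\mathcal I|h$ for every $\mathcal I\subset\{1,\dots,n\}$. So $Z_n=O_p(1)$. Also $\mathbb EZ_n\to0$, by the decay of $\Phi_P$.

*Step 2: normality.* Let $h\le n^{-\delta}$. Fix $m$ and put $\bar V_i=\mathbb E(V_i\mid\mathcal F_{i-m})$. Then $\bar V_i=g_1(\bar X_i)+\bar\varepsilon_ig_2(\bar X_i)$, where $|\hat g_1|+|\hat g_2|\le C|\widehat{g^{\rm hi}}|$ and $(\bar X_i,\bar\varepsilon_i)$ is given by (2) with the first $m$ coefficients set to zero. This process satisfies (A), so (26) applies to it.

By the conditional Cauchy–Schwarz inequality, (17) and (20),
$$\mathbb E\bar V_0^2\le C(h+a_m^*)\,\mathbb E[P^2(\varepsilon_0)g^2(X_0)]+Ch^2U.$$
Therefore $\mathbb E(\sum_{i\in\mathcal I}\bar V_i)^2\le|\mathcal I|h\{Ca_m^*+o(1)\}$, with $C$ independent of $m$.

Cut $\{1,\dots,n\}$ into blocks of length $m^2$ separated by gaps of length $m$. Let $\xi_k$ and $\bar\xi_k$ be the sums of $V_i/\sqrt{nh}$ and $\bar V_i/\sqrt{nh}$ over the $k$th complete block. The variables $\xi_k-\bar\xi_k$ are martingale differences, and the preceding bounds give
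$$\mathbb E\Big\{Z_n-\sum_k(\xi_k-\bar\xi_k)\Big\}^2+\sum_k\mathbb E\bar\xi_k^2\le C(m^{-1}+a_m^*)+o(1).$$
Since $\mathbb EV_0^4\le Ch$, we also have $\sum_k\mathbb E(\xi_k-\bar\xi_k)^4\le Cm^6/(nh)\to0$.

We next identify the limit of $\sum_k\xi_k^2$. Bound $|P|$ by $1+P^2$ and $|g|$ by a multiple of an indicator. Then (20) and (26) give $\mathbb E|V_0V_k|=o(h)$ for each $k\ge1$, so the cross products are negligible. By (20), $\mathbb E|V_0^2-P^2(\varepsilon_0)g^2(X_0)|=o(h)$. Split $g^2$ into high and low frequencies and use (26) and (18). This shows that the sum of $P^2(\varepsilon_i)g^2(X_i)$ over the blocks has variance at most
$$C(nh+h^2U^4D_n^2)=o(n^2h^2).$$
Hence $\sum_k\xi_k^2\to\frac m{m+1}\,p_{P^2}(x)\|K\|_2^2$ in $L^1$.

Now let $m\to\infty$ slowly enough with $n$. Then $\sum_k(\xi_k-\bar\xi_k)^2\to p_{P^2}(x)\|K\|_2^2$ in probability, and $\max_k|\xi_k-\bar\xi_k|\to0$ in $L^2$. These conditions imply the martingale central limit theorem (Hall and Heyde, 1980, Theorem 3.2), which gives the limit of $Z_n$.

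*Step 3: low frequencies.* Write $X_j=X^++c_j\eta_0+X^-$ and $\varepsilon_j=\varepsilon^++b_j\zeta_0+\varepsilon^-$. Here $+$ refers to the innovations after time $0$, together with $\mu_X$, and $-$ to those before time $0$. With $\Phi_{P,j}=\mathbb E[P(\varepsilon^+)e^{\mathrm iuX^+}]$,
$$\mathcal P_0E_j(u)=e^{\mathrm iuX^-}\Big[(\Phi_{P,j}+A_1\Phi_{1,j}\varepsilon^-)\{e^{\mathrm iuc_j\eta_0}-\phi(uc_j)\}+A_1\Phi_{1,j}b_j\{\zeta_0e^{\mathrm iuc_j\eta_0}-\mathbb E\zeta_0e^{\mathrm iuc_j\eta_0}\}\Big].$$
Let $\delta_j(u)$ be the $L^2$ distance between this variable and $\mathrm iu\Phi_P(u)c_j\eta_0+A_1\Phi_1(u)b_j\zeta_0$. It has three properties:

- $\delta_j(u)\le C$ for all $j$ and $u$.
- For fixed $u$, $\delta_j(u)=o(\bar c_j)$ as $j\to\infty$, by dominated convergence.
- If $j\ge2J(|u|)$, then $\delta_j(u)\le C\bar c_je^{-c|u|}$, by (11) and (15).

Put $j_0=2J(2U)=n^{o(1)}$ and
$$R_n(u)=\sum_{i=1}^n\big\{E_i(u)-\mathrm iu\Phi_P(u)(X_i-\mu_X)-A_1\Phi_1(u)\varepsilon_i\big\}.$$
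Orthogonality of the projections gives
$$\|R_n(u)\|_2\le Cj_0\sqrt n+D_n\sup_{j\ge j_0}\delta_j(u)/\bar c_j.$$
Since $D_n\ge n^{1/2+c}$, dominated convergence yields $\int_{|u|\le2U}|u|^q\|R_n(u)\|_2\,du=o(D_n)$.

The centred low-frequency part of $S_n$ is $(2\pi)^{-1}\int\hat g(u)\chi(u/U)\sum_iE_i(u)\,du$. It therefore equals
$$A_1\Big(\int gf\Big)\sum_i\varepsilon_i-\Big(\int gp_P'\Big)\sum_i(X_i-\mu_X)+o_p(h^{q+1}D_n).$$
Both sums are $O_p(D_n)$, and a Taylor expansion of $f$ and $p_P'$ at $x$ completes the proof. ∎

### 5.5 Remaining proofs

*Proof of Lemma 1.* Put $\nu_n=\sigma p_{\varepsilon,n}/p_{1,n}$, where the subscript $\varepsilon$ denotes the identity polynomial. By Theorem 1(a) and the positivity of $f$, we have $\nu_n=\sigma\gamma+O_p(n^{-c})$ in $C^s$ on a neighbourhood of $\mathcal X$. Let $T_t$ denote the Taylor polynomial of degree $s-1$ at $t$.

Fix a regular $t$ and a side. On the corresponding window, $\mu$ coincides with a smooth branch $\mu_*$. For $X_i$ in that window,
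$$Y_i-T_t(\mu_*+\nu_n)(X_i)=(T_t\sigma)(X_i)\,\varepsilon_i-(T_t\nu_n)(X_i)+O_p(h^s)(1+|\varepsilon_i|).$$
Multiply by $K(z_i)$, where $K(z)=z^lW(\pm z)$, and sum over $i$. By (8), the last term contributes $O_p(nh^{s+1})$.

Apply (3) to each monomial in the other two terms. The integrals add up to
$$n\int K\Big(\frac{y-t}h\Big)\big\{(T_t\sigma)\,p_{\varepsilon,n}-(T_t\nu_n)\,p_{1,n}\big\}(y)\,dy=O_p(nh^{s+1}),$$
because $\sigma p_{\varepsilon,n}=\nu_np_{1,n}$. The remaining part is
$$\sqrt{nh}\sum_{r<s}\frac{h^r}{r!}\big\{\sigma^{(r)}(t)Z_n(t;z^rK,\varepsilon)-\nu_n^{(r)}(t)Z_n(t;z^rK,1)\big\}.$$
By (7), it equals $\sqrt{nh}\,\{\sigma(t)Z_n(t;K,\varepsilon-\gamma(t))+O_p(n^{-c})\}$.

By (8), the matrix of the normal equations is $nh\{f(t)M_\pm+O_p(n^{-c})\}$. Solve the equations on each side and subtract. The polynomial $T_t\nu_n$ contains both the endogeneity bias and the long-memory fluctuation. It is the same on the two sides and cancels, which gives (9).

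The statement about $\hat f$ is a case of (8). By the expansion just obtained, the residuals equal $\sigma(t)\{\varepsilon_i-\gamma(t)\}+O_p(n^{-c})(1+|\varepsilon_i|)$. Hence (8), with polynomials of degree at most two, gives the statement about $\hat\upsilon^2$. All bounds are uniform in $t$. ∎

*Proof of Proposition 2.* Let $t_l$ be a rapidly increasing sequence of powers of 2. Put $M_l=\lfloor t_l^{1/(4\beta+1)}\rfloor$, $J_0=0$ and $J_l=\lfloor(t_l/M_l)^{1/\beta}\rfloor\sim M_l^4$. Let $c_0=1$. For $J_{l-1}<j\le J_l$, let $c_j$ be the multiple of $1/t_l$ nearest to $j^{-\beta}$. The relative rounding error is at most $1/M_l$, so $c_j\sim j^{-\beta}$.

We have $t_lc_j\in\mathbb Z$ for $j\le J_l$, and $t_lJ_l^{-\beta}=M_l+o(1)$. Hence $t_l(X_1-X_0)$ is an integer plus a centred variable of variance
$$t_l^2\sum_{j\ge J_l}(c_{j+1}-c_j)^2\le\frac{CM_l^2}{J_l}+Ct_l^2\sum_{r>l}\frac{J_r}{t_r^2}+o(1).$$
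Since $J_r\le Ct_r^{4/3}$, this tends to zero if $t_l$ grows fast enough. By stationarity, $\mathbb E\exp\{2\pi\mathrm it_l(X_k-X_0)\}\to1$ for every $k$. By the Riemann–Lebesgue lemma, the law of $X_k-X_0$ has no absolutely continuous part. The same is then true of $(X_0,X_k)$. ∎
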